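\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{What One Hessian Buys: Minimax Rates for Convex Hessian--Lipschitz Optimization with a Fixed Number of Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a convex function with Lipschitz Hessian can be minimized with $N$ gradients and a fixed number $m$ of Hessians, in the worst case over the dimension. If the gradient is also Lipschitz, the minimax error is $\Theta(N^{-3+(2/3)^m})$. A single Hessian therefore improves Nesterov's rate $N^{-2}$ to $N^{-7/3}$, and two give $N^{-23/9}$. Without a Lipschitz bound on the gradient, each of these rates needs exactly one more Hessian. For fixed $m$, our bounds match in all problem parameters, with no logarithmic loss. The upper bounds are attained by a deterministic method that knows the smoothness constants and a bound on the initial distance. The lower bounds hold for randomized methods, even if each gradient comes with a Hessian--vector product. We also show that $\log_{3/2}\ln N+\cO(1)$ Hessians are necessary and sufficient for the $\cO(N^{-3})$ rate of accelerated cubic Newton. Throughout, only oracle calls are counted.
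\end{abstract}

\section{Introduction}

We study the oracle complexity of $\min_{x\in\R^d}f(x)$ for a convex function $f$ with $2H$-Lipschitz Hessian, when the Hessian may be evaluated only a few times.

\subsection{Motivation}

With a new Hessian at each of its $N$ iterations, cubic regularized Newton has error $\cO(N^{-2})$ \cite{np06}, and its accelerated version has error $\cO(N^{-3})$ \cite{n08}. The CaCuTe technique \cite{t25} keeps these rates while replacing some Newton steps by gradient steps. A step is replaced when a cheap test succeeds, so the saving depends on the instance. This leaves the worst case open:
\begin{center}
\textbf{\textit{What is the best rate with one Hessian, with two, or with $m$?}}
\end{center}

The same paper gets faster first-order rates by assuming that the curvature along the gradient is bounded by a power of the optimality gap. Our starting point is that a bound of this kind always holds in a suitable norm, built from one Hessian at a nearly optimal point. The better the point, the more useful its Hessian. In normalized units, one Hessian and $N$ gradients improve the gap as
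\begin{equation}\label{eq:law}
\Delta\ \longmapsto\ \Delta^{2/3}/N \qquad\text{for } N^{-3}\le\Delta\le N^{-2}.
\end{equation}
We prove that iterating this map is optimal.

\subsection{Related works}

\textbf{No Hessians, or one per iteration.} For Lipschitz gradients, the optimal first-order rate is $N^{-2}$ \cite{ny83,n83}. Quadratics attain it, so Hessian smoothness alone cannot improve it. With a Hessian at every iteration the optimal rate is $N^{-7/2}$ \cite{ms13,ass19,kg22,chjjs22}. The follow-up \cite{t26} to CaCuTe pursues a global $\cO(N^{-2})$ rate with a few Hessian--vector products (HVPs) per iteration.

\textbf{Lazy Hessians.} Lazy methods refresh the Hessian every $q$ iterations \cite{dcj23}. For convex problems, \cite{cllz26} reach accuracy $\varepsilon$ in $\widetilde\cO(q+q^{13/21}\varepsilon^{-2/7})$ iterations. The work closest to ours is \cite{zclz26}, which improves this to $\widetilde\cO(q+q^{1/7}\varepsilon^{-2/7})$ and proves a lower bound $\Omega(q^{1/7}\varepsilon^{-2/7})$ for lazy methods. With $m=N/q$, this corresponds to the error $N^{-3}m^{-1/2}$. The hidden logarithms also multiply the number of Hessians, so these bounds do not determine the rate for fixed $m$. We show that this rate is polynomially slower than $N^{-3}$. For nonconvex problems, \cite{absz25} give upper bounds for any number of Hessians, including one.

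\textbf{Inexact Hessians.} A frozen Hessian has bounded error on a bounded set. Methods for inexact second-order models \cite{kbbgs22,cllLz26} turn a bounded error into an $\cO(N^{-2})$ term. To our knowledge, no exponent above $2$ was known on our class for a fixed number of Hessians.

\textbf{Techniques.} Our inner method combines the accelerated scheme of \cite{at06} with the idea behind gradient sliding \cite{lo22}, which is to query smoother summands less often. Our hard function follows \cite{zclz26} in using blocks, where a gradient reveals one link and a Hessian reveals a whole block. To handle randomized methods we use random embeddings as in \cite{ws16}, many copies of one quadratic as in \cite{cdlln23}, and the convex cutoff of \cite{d26}. The new ingredients are the curvature bound of Lemma~\ref{lem:transfer}, the surrogate \eqref{eq:surrogate}, and the funnel-shaped blocks of Section~\ref{sec:lower}.

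\subsection{Our Contribution}

All results concern convex functions with Lipschitz Hessian, known problem parameters and unrestricted dimension.
\begin{itemize}
\item \textbf{Exact Rates.} For every fixed $m$, we find the minimax error up to constant factors (Theorem~\ref{thm:main}). With the other parameters fixed, it is $\Theta(N^{-a})$ for the following exponents $a$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Number of Hessians & $0$ & $1$ & $2$ & $3$ & $m\ge1$\\
\midrule
Lipschitz gradient & $2$ & $7/3$ & $23/9$ & $73/27$ & $3-(2/3)^m$\\
No gradient bound & no rate & $2$ & $7/3$ & $23/9$ & $3-(2/3)^{m-1}$\\
\bottomrule
\end{tabular}
\end{center}
\item \textbf{A Method with Few Hessians.} A deterministic method attains these rates. It takes accelerated gradient steps on a sum of contracted copies of $f$ (Section~\ref{sec:upper}).
\item \textbf{Randomized Lower Bounds.} Randomization, adaptive timing of the Hessians, and one HVP per gradient cannot improve the rates (Section~\ref{sec:lower}).
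\item \textbf{The Cost of the Accelerated Cubic Rate.} The least number of Hessians that gives $\cO(N^{-3})$ is $\log_{3/2}\ln N$, up to an additive constant (Corollary~\ref{cor:loglog}).
\end{itemize}

\section{Notation and Main Assumptions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|h\|_W^2=\inp{Wh}{h}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{assumption}[Convexity]\label{as:convex}
The function $f\colon\R^d\to\R$ is convex and has a minimizer $x^\star$ with $\|x^0-x^\star\|\le D$. We put $f_\star=f(x^\star)$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For some $H>0$, $L\in(0,\infty]$ and all $x,y\in\R^d$,
\[
\|\nabla^2f(x)-\nabla^2f(y)\|\le2H\|x-y\|,\qquad \|\nabla^2f(x)\|\le L .
\]
The value $L=\infty$ means that the second condition is absent.
\end{assumption}

A \emph{cheap call} at $(x,h)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)h$. A \emph{Hessian call} at $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. An \emph{$(N,m)$-method} makes at most $N$ cheap calls and at most $m$ Hessian calls, in any order, and outputs a point $\hat x$. It knows $x^0,d,L,H,D,N,m$. Its decisions are measurable functions of a random seed and the earlier replies, defined for all possible replies. The minimax error is
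\[
\cE(N,m)=\sup_{d\ge1}\ \inf_{(N,m)\text{-methods}}\ \sup_f\ \E\,[f(\hat x)-f_\star],
\]
where $f$ ranges over the functions satisfying Assumptions~\ref{as:convex} and~\ref{as:smooth}.

\section{Minimax Rates}

For real $n>0$ and $\Delta\in(0,\infty]$, the full version of \eqref{eq:law} is
\[
\psi_n(\Delta)=\min\Bigl\{\frac{\Delta^{2/3}}{n},\ \frac{\Delta^{1/6}}{n^2},\ \frac1{n^2}\Bigr\}.
\]
For $n\ge1$, the three terms are active on $(0,n^{-2}]$, $[n^{-2},1]$ and $[1,\infty]$, respectively. Define
\begin{equation}\label{eq:rec}
\Delta_0=\frac{L}{HDN^2},\qquad \Delta_b=\min\{\Delta_{b-1},\psi_N(\Delta_{b-1})\}\quad(b\ge1).
\end{equation}

\begin{theorem}\label{thm:main}
For all integers $N\ge1$, $m\ge0$ and all $H,D>0$, $L\in(0,\infty]$,
\[
c_m\,HD^3\Delta_m\ \le\ \cE(N,m)\ \le\ C\,HD^3\Delta_m ,
\]
where $C$ is absolute and $c_m>0$ depends only on $m$. If $\Delta_m\ge2N^{-3}$, then $c_m$ can be replaced by an absolute constant. The upper bound is attained by a deterministic method that uses only gradients and Hessians.
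\end{theorem}

The recursion has a closed form. Put $\ell=L/(HD)$. If $\ell\le1/N$, then $HD^3\Delta_m=LD^2/N^2$ for all $m$. Otherwise $\Delta_1\in[N^{-3},N^{-2}]$, the map $\psi_N$ preserves this interval, and
\begin{equation}\label{eq:closed}
\Delta_m=N^{-3}\kappa^{(2/3)^m}\quad(m\ge1),\qquad \kappa=N\min\{\ell,\ \ell^{1/4},\ N^{1/2}\}.
\end{equation}
This gives the table in the introduction. For $m=1$ it reads as follows.

\begin{corollary}[One Hessian]
Under Assumptions~\ref{as:convex} and~\ref{as:smooth}, up to absolute constant factors, $\cE(N,1)$ equals
\[
\min\Bigl\{\frac{LD^2}{N^2},\ \frac{L^{2/3}H^{1/3}D^{7/3}}{N^{7/3}},\ \frac{L^{1/6}H^{5/6}D^{17/6}}{N^{7/3}},\ \frac{HD^3}{N^2}\Bigr\}.
\]
\end{corollary}

\begin{corollary}\label{cor:loglog}
Fix $H,D>0$, $L\in(0,\infty]$ and $K\ge2C$, with $C$ from Theorem~\ref{thm:main}. As $N\to\infty$, the least $m$ with $\cE(N,m)\le KHD^3/N^3$ is $\log_{3/2}\ln N+\cO(1)$.
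\end{corollary}

\begin{proof}
In \eqref{eq:closed} we have $\ln\kappa=\Theta(\ln N)$. Hence $N^3\Delta_m\le2$ for $m\ge\log_{3/2}\ln N+\cO(1)$, and the upper bound applies. Let $c$ be the absolute constant in the lower bound. For $1\le m\le\log_{3/2}\ln N-\cO(1)$ we have $N^3\Delta_m>\max\{2,K/c\}$, so these $m$ do not suffice. Neither does $m=0$, by monotonicity.
\end{proof}

\begin{remark}
When $m$ grows past this threshold, we do not determine the dependence on $m$. That is the regime of \cite{zclz26}.
\end{remark}

\section{Curvature Analysis}\label{sec:curv}

For the upper bound, replace $f$ by $x\mapsto(f(x^0+2Dx)-f_\star)/(16HD^3)$. Our methods never use function values, so they need not know $f_\star$. After this change:
\begin{itemize}
\item $f_\star=0$, and $x^\star$ lies in a known ball $Q$ of diameter $1$;
\item $\nabla^2f$ is $1$-Lipschitz, and $\|\nabla^2f\|\le\Delta_0N^2$.
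\end{itemize}
We call this the \emph{normalized setting}. Taylor's formula gives
\begin{equation}\label{eq:second}
\bigl|f(x+h)+f(x-h)-2f(x)-\inp{\nabla^2f(x)h}{h}\bigr|\le\tfrac13\|h\|^3 .
\end{equation}

Suppose that we evaluate the Hessian at $\bar x\in Q$, where $f(\bar x)\le\Delta$ and $0<\Delta\le1$. Move the origin to $\bar x$, so that $\|x\|\le1$ on $Q$. Put
\begin{equation}\label{eq:metric}
A=\nabla^2f(0),\qquad\delta=\Delta^{1/3},\qquad W=I+A/\delta,\qquad V=\{x\in Q:\|x\|_W\le3\}.
\end{equation}
The first lemma says that the minimizer is still close in the new norm.

\begin{lemma}\label{lem:ellipsoid}
In the setting \eqref{eq:metric}, $x^\star\in V$.
\end{lemma}

\begin{proof}
Let $\varphi(s)=f(sx^\star)$, $a=\varphi''(0)=\inp{Ax^\star}{x^\star}$ and $b=\min\{a,1\}$. Since $\varphi'(1)=0$ and $\varphi''(s)\ge(a-s)_+$,
\[
\Delta\ge\varphi(0)-\varphi(1)=\int_0^1s\varphi''(s)\,ds\ge\int_0^bs(a-s)\,ds\ge\frac{ab^2}6 .
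\]
So $a^3\le6\Delta$ or $a\le6\Delta$. In both cases $a\le6\delta$, and hence $\|x^\star\|_W^2\le7$.
\end{proof}

The second lemma bounds the curvature at a point by the value of $f$ slightly farther along the ray from $\bar x$.

\begin{lemma}\label{lem:transfer}
In the setting \eqref{eq:metric}, for all $y\in\R^d$ and $\tau\in(0,1]$,
\[
\nabla^2f\bigl((1-\tau)y\bigr)\preceq3\tau^{-4/3}\bigl(f(y)+\tau\Delta\bigr)^{1/3}\,W .
\]
\end{lemma}

\begin{proof}
Let $z=(1-\tau)y$ and $B=f(y)+\tau\Delta$. By convexity, $f(z\pm h)\le(1-\tau)f(y)+\tau f(\pm h/\tau)$. Add these two inequalities, apply \eqref{eq:second} at $z$ and at $0$, and use $f\ge0$:
\[
\inp{\nabla^2f(z)h}{h}\le\frac{\inp{Ah}{h}}\tau+2B+\frac{2\|h\|^3}{3\tau^2}.
\]
For $\|h\|^3=\tau^2B$, the last two terms sum to $\frac83\tau^{-4/3}B^{1/3}\|h\|^2$. Hence $\nabla^2f(z)\preceq A/\tau+3\tau^{-4/3}B^{1/3}I$. It remains to note that $\delta/\tau\le\tau^{-4/3}B^{1/3}$.
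\end{proof}

The two lemmas explain \eqref{eq:law}. Contracting towards $\bar x$ by the factor $1-\tau$ costs at most $\tau\Delta$ in value. On the contracted sublevel set of height $\tau\Delta$, the curvature is $\cO(\delta/\tau)$. If $N$ accelerated steps could be kept in that set, they would leave the error $\cO(\delta/(\tau N^2))$. The two errors balance at $\Delta^{2/3}/N$. The difficulty is that the set is unknown.

\section{Methods with Few Hessians}\label{sec:upper}

\textbf{Idea.} To control the curvature of one contracted copy of $f$, we add a less contracted copy as a penalty. The penalty needs its own penalty, and so on. This leads to
\begin{equation}\label{eq:surrogate}
F=\sum_{j=0}^JF_j,\qquad F_j(x)=256^{-j}f(s_jx),\qquad s_j=1-2^{-j}\tau,\qquad J=\lceil\log_{16}(1/\delta)\rceil .
\end{equation}
Because of the cube root in Lemma~\ref{lem:transfer}, the curvature bound for $F_j$ decays like $16^{-j}$ on a sublevel set of $F$. We can then refresh $\nabla F_j$ only once in $2^j$ steps, which avoids a logarithmic loss.

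\subsection{Multirate Accelerated Gradient Method}

\begin{algorithm}[ht]
\caption{Multirate accelerated gradient method}\label{alg:mag}
\begin{algorithmic}[1]
\State \textbf{Input:} $F_0,\dots,F_J$, a point $x_0\in V$, numbers $E,\lambda>0$
\State $T=\lceil33\sqrt{\lambda/E}\,\rceil$, \ $S_k=T+k$, \ $v_0=x_0$
\For{$k=0,\dots,7T-1$}
\For{each $j\le J$ such that $2^j$ divides $k$}
\State $g_j=\nabla F_j\bigl((S_kx_k+2^jv_k)/(S_k+2^j)\bigr)$ \Comment{the other $g_j$ are kept}
\EndFor
\State $v_{k+1}=\argmin_{v\in V}\bigl\{\inp{\sum_jg_j}{v}+\frac\lambda T\|v-v_k\|_W^2\bigr\}$
\State $x_{k+1}=(S_kx_k+v_{k+1})/S_{k+1}$
\EndFor
\State \Return $x_{7T}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halve}
In the setting \eqref{eq:metric}, let $F=F_0+\dots+F_J$ be any sum of convex $C^2$ functions. Let $x_0\in V$, $F(x_0)\le E$ and $F(x^\star)\le E/4$. Suppose that for all $j$ and all $x,y\in V$,
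\begin{equation}\label{eq:local}
F(x)\le2E,\quad\|y-x\|_W\le2^j\sqrt{E/\lambda}\quad\Longrightarrow\quad\nabla^2F_j(y)\preceq16^{-j}\lambda W .
\end{equation}
Then Algorithm~\ref{alg:mag} returns $x\in V$ with $F(x)\le E/2$. It evaluates at most $14T+J+1$ gradients of summands.
\end{lemma}

\subsection{One Hessian}

We restart Algorithm~\ref{alg:mag}, halving $E$ each time. Doing this on the surrogate \eqref{eq:surrogate} gives part (i) below. Doing it on $f$ itself gives part (ii).

\begin{lemma}\label{lem:cost}
In the setting \eqref{eq:metric}, let $0<\varepsilon<\Delta$. Given $A$, a point $x\in Q$ with $f(x)\le\varepsilon$ can be found with either of the following numbers of gradients:
\[
\text{(i)}\ \ C\,\Delta^{2/3}\varepsilon^{-1},\qquad\qquad\text{(ii)}\ \ C\bigl(\Delta^{1/12}\varepsilon^{-1/2}+\varepsilon^{-3/7}\bigr).
\]
\end{lemma}

For $\Delta>1$ we use the known method with a frozen Hessian (Lemma~\ref{lem:frozen}). The three routines together give the following.

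\begin{theorem}\label{thm:one}
There is an absolute constant $C_0\ge32$ with the following property. In the normalized setting, let $\bar x\in Q$, a number $\Delta\in(0,\infty]$ with $f(\bar x)\le\Delta$, and a real $n>0$ be given. Then one Hessian call at $\bar x$ and at most $n$ further gradients suffice to find $x\in Q$ with $f(x)\le C_0\psi_n(\Delta)$.
\end{theorem}

\subsection{Several Hessians}

The full method gives most of its gradients to the last phases. Early losses are damped by the exponent $2/3$, so the final constant does not depend on $m$.

\begin{algorithm}[ht]
\caption{Method with $m$ Hessians (normalized setting)}\label{alg:few}
\begin{algorithmic}[1]
\If{$\Delta_0\le N^{-3}$} replace $m$ by $0$ \EndIf
\State $\theta_b=2^{b-m-1}$ and $K_b=(16C_0)^3\theta_b^{-6}$ for $b=0,\dots,m$
\State Get $\bar x_0$ from Lemma~\ref{lem:frozen} with $A=0$, $\lambda=\Delta_0N^2$, $n=\theta_0N$
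\Statex \quad (if $L=\infty$ or $\theta_0N<2$, take the center of $Q$)
\For{$b=1,\dots,m$}
\State Get $\bar x_b$ from Theorem~\ref{thm:one} with $\bar x=\bar x_{b-1}$, $\Delta=K_{b-1}\Delta_{b-1}$, $n=\theta_bN$
\EndFor
\State \Return $\bar x_m$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In the normalized setting, Algorithm~\ref{alg:few} is an $(N,m)$-method with error at most $C\Delta_m$.
\end{theorem}

Undoing the normalization gives the upper bound of Theorem~\ref{thm:main}.

\begin{remark}
In an eigenbasis of $A$, every subproblem is a separable convex quadratic with at most two separable quadratic constraints. So one matrix decomposition per Hessian is enough. We assume that these subproblems are solved exactly.
\end{remark}

\section{Lower Bound}\label{sec:lower}

\textbf{Idea.} The hard function consists of $m+1$ chains, each too long to cross with $N$ cheap calls. A chain is invisible until the previous one has been crossed, so each Hessian helps with only one chain. The end of each chain pulls the next chain into a narrowing funnel. There its curvature is as large as Lemma~\ref{lem:transfer} allows.

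\subsection{A Hidden Funnel}

Fix a convex $\chi\in C^\infty(\R)$ with $\chi(y)=0$ for $y\le\frac14$ and $\chi(y)=y-\frac12$ for $y\ge\frac34$. For example, mollify $(y-\frac12)_+$ with an even kernel. For $G,\rho,\sigma>0$, a scalar $t$ and a vector $z$, put $w=(1+\rho-t,\,z)$ and
\begin{equation}\label{eq:funnel}
\begin{gathered}
\omega(y)=y+\frac{(\rho-y)_+^3}{3\rho^2},\qquad
q(t,z)=G\bigl[\omega(\|w\|)-(1+\rho-t)\bigr],\\
\phi(t,z)=\sigma\,\chi\Bigl(t+\frac{q(t,z)}\sigma\Bigr).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:funnel}
The functions $q$ and $\phi$ are convex, nonnegative and $(2G+\sigma)$-Lipschitz. Moreover:
\begin{enumerate}
\item[(i)] $\phi=0$ on the open set $\{|t|+G\|z\|/\sigma<\frac14\}$.
\item[(ii)] $\phi\ge q+\sigma(t-\frac12)$, with equality for $t\ge\frac34$.
\item[(iii)] $\|\nabla^2q\|\le2G/\rho$, and $\nabla^2q$ is $(CG/\rho^2)$-Lipschitz.
\item[(iv)] If $\rho\le1$, then $\|\nabla^2\phi\|\le C(G/\rho+\sigma)$, and $\nabla^2\phi$ is Lipschitz with constant $C(G/\rho^2+G^{3/2}\sigma^{-1/2}+\sigma)$.
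\end{enumerate}
\end{lemma}

For $z=0$ and $t\in[\frac34,1]$, the function $\phi$ has slope $\sigma$ in $t$ and curvature $G/(1+\rho-t)$ in $z$. With $\sigma\approx\Delta$ and $G\approx\Delta^{1/3}$, this is the profile $\delta/\tau$ from Section~\ref{sec:curv}.

\subsection{A Sequence of Funnels}

Assume that $\Delta_0<\infty$, and that $\Delta_0\le1$ if $m\ge1$. The other cases reduce to this one.

\textbf{Parameters.} Put $n=2N+2$ and $R_b=2^{b-m}$. Let $\alpha_b=1$ for $b<m$ and $\alpha_m=0$. Start from $\varepsilon_0=R_0^3\Delta_0$ and $\rho_0=1+\Delta_0n^2$. For $1\le b\le m$, set $\delta_b=\varepsilon_{b-1}^{1/3}$ and
\begin{equation}\label{eq:eps}
\varepsilon_b=\tfrac15\min\{\varepsilon_{b-1},\,R_{b-1}^3\psi_n(\varepsilon_{b-1})\},\qquad
\rho_b=\min\Bigl\{1,\ \max\Bigl\{\sqrt{\delta_b},\frac1{n\delta_b}\Bigr\}\Bigr\}.
\end{equation}
Finally, let
\begin{equation}\label{eq:sigma}
r_b=\sqrt{\rho_b^2+n^{-2}},\qquad G_b=\varepsilon_bn^2r_b,\qquad
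\sigma_b=\varepsilon_{b-1}-(1+\alpha_b)\varepsilon_b-\frac{\varepsilon_b}{r_b+\rho_b},
\end{equation}
where $\sigma_b$ is needed only for $b\ge1$. We check in Appendix~\ref{app:lower} that $\sigma_b>0$. Write $q_b,\phi_b$ for \eqref{eq:funnel} with these parameters.

\textbf{Variables.} Take integers $d_1>4n$ and $d_2\ge nd_1$. For $0\le b\le m$, let $O_{b,1},\dots,O_{b,n}$ be orthogonal $d_1\times d_1$ matrices, and let $U_b\in\R^{nd_1\times d_2}$ have orthonormal rows. Let $e_{b,0}$ be a fixed unit vector and $e_{b,i}=O_{b,i}e_{b,i-1}$. For $x=(x_0,\dots,x_m)\in(\R^{d_2})^{m+1}$, define
\[
u_b=(u_{b,1},\dots,u_{b,n})=U_bx_b/R_b,\qquad t_0=1,\qquad t_{b+1}=\inp{e_{b,n}}{u_{b,n}} .
\]
Chain $b$ has the nodes
\[
p_{b,0}=\frac{(1+\alpha_b)t_b}{\sqrt n}\,e_{b,0},\qquad p_{b,i}=u_{b,i}\quad(0<i<n),\qquad p_{b,n}=\frac{\alpha_b}{\sqrt n}\,u_{b,n},
\]
and the vector of links $z_b=(O_{b,i}p_{b,i-1}-p_{b,i})_{i=1}^n$. The hard function is
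\begin{equation}\label{eq:hard}
\Phi(x)=q_0(1,z_0)+\sum_{b=1}^m\phi_b(t_b,z_b).
\end{equation}

\begin{lemma}\label{lem:hard}
The function $\Phi$ is convex, $\|\nabla^2\Phi\|\le C\Delta_0N^2$, and $\nabla^2\Phi$ is $C$-Lipschitz. It has a minimizer of norm less than $3$. For all $x$,
\[
\Phi(x)-\min\Phi\ \ge\ \varepsilon_m\Bigl(\frac1{34}-\sqrt n\,\bigl|\inp{e_{m,n/2}}{u_{m,n/2}}\bigr|\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:eps}
We have $\varepsilon_m\ge c_m\Delta_m$, where $c_m>0$ depends only on $m$. If $\Delta_m\ge2N^{-3}$, then $\varepsilon_m\ge c\Delta_m$.
\end{lemma}

We draw the matrices at random and cut $\Phi$ off far from the origin. Then the inner product in Lemma~\ref{lem:hard} stays small for any $(N,m)$-method, with probability at least $1/2$.

\begin{theorem}\label{thm:lower}
If $\Delta_0<\infty$, and $\Delta_0\le1$ in case $m\ge1$, then $\cE(N,m)\ge c\,HD^3\varepsilon_m$.
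\end{theorem}

This theorem and Lemma~\ref{lem:eps} give the lower bound of Theorem~\ref{thm:main}. Indeed, if $m\ge1$ and $\Delta_0>1$, decrease $L$ to $HDN^2$. This shrinks the class and leaves $\Delta_1=N^{-2}$ unchanged. If $m=0$ and $L=\infty$, let a finite $L$ tend to infinity.

\appendix

\section{Auxiliary results}

The first lemma is the accelerated extragradient argument of \cite{ms13,kbbgs22}. We include the proof because we need the iterates to stay in $Q$.

\begin{lemma}[Frozen Hessian]\label{lem:frozen}
In the normalized setting, let $A\succeq0$ and $\lambda>0$ be given, with $\|\nabla^2f-A\|\le\lambda$ on $Q$. For real $n\ge2$, at most $n$ gradients suffice to find $x\in Q$ with $f(x)\le32\lambda/n^2$.
\end{lemma}

\begin{proof}
Let $a_k=(k+1)/(2\lambda)$ and $S_k=k(k+1)/(4\lambda)$. Then $S_{k+1}=S_k+a_k\ge\lambda a_k^2$. Starting from $x_0=v_0\in Q$, iterate
\begin{align*}
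y&=(S_kx_k+a_kv_k)/S_{k+1},\\
x_{k+1}&=\argmin_{x\in Q}\bigl\{\inp{\nabla f(y)}{x}+\tfrac12\|x-y\|_{A+\lambda I}^2\bigr\},\\
g&=\nabla f(x_{k+1})-\nabla f(y)-(A+\lambda I)(x_{k+1}-y),\qquad v_{k+1}=\operatorname{proj}_Q(v_k-a_kg).
\end{align*}
Convexity and the optimality of $x_{k+1}$ give $f(u)\ge f(x_{k+1})+\inp g{u-x_{k+1}}$ for $u\in Q$. The assumption on $A$ gives $\|g+\lambda(x_{k+1}-y)\|\le\lambda\|x_{k+1}-y\|$, that is, $\inp g{x_{k+1}-y}\le-\|g\|^2/(2\lambda)$. Taking $u=x_k$ and $u=x^\star$, we get
\begin{align*}
S_{k+1}f(x_{k+1})-S_kf(x_k)&\le S_{k+1}\inp g{x_{k+1}-y}+a_k\inp g{v_k-x^\star}\\
&\le\tfrac12\|v_k-x^\star\|^2-\tfrac12\|v_{k+1}-x^\star\|^2 .
\end{align*}
Hence $f(x_k)\le2\lambda/k^2$. Take $k=\lfloor n/2\rfloor\ge n/4$.
\end{proof}

For the second lemma, let $O_1,\dots,O_n$ be independent Haar orthogonal matrices of size $d_1>4n$. Let $e_0$ be a fixed unit vector and $e_i=O_ie_{i-1}$. In one \emph{round}, a randomized procedure submits two vectors to each $O_i$ and two to each $O_i^\top$, all at once, and receives the products. We write $\Pi_Y$ for the orthogonal projector onto $Y$.

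\begin{lemma}[One link per round]\label{lem:rounds}
Let $1\le i\le n$. If a procedure chooses a subspace $Y$ of dimension at most $4n$ after fewer than $i$ rounds, then
\[
\bigl(\E\|\Pi_Ye_i\|^2\bigr)^{1/2}\le i\,\xi,\qquad \xi=\sqrt{4n/(d_1-4n)}.
\]
\end{lemma}

\begin{proof}
We use induction on $i$, and allow the procedure to know $O_{i+1},\dots,O_n$ in full. Let $Z$ be the span of the vectors submitted to $O_i$ and the vectors returned by $O_i^\top$. Then $\dim Z\le4n$.

Condition on the seed, on all $O_j$ with $j\ne i$, and on all replies. This fixes $Y$, $Z$, $e_{i-1}$ and the restriction of $O_i$ to $Z$. Any orthogonal matrix with the same restriction would produce the same run. By invariance of the Haar measure, $O_i$ is therefore a uniformly random isometry from $Z^\perp$ onto $(O_iZ)^\perp$. Hence $\E\|\Pi_YO_i\Pi_{Z^\perp}e_{i-1}\|^2\le\xi^2$, and
\[
\bigl(\E\|\Pi_Ye_i\|^2\bigr)^{1/2}\le\bigl(\E\|\Pi_Ze_{i-1}\|^2\bigr)^{1/2}+\xi .
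\]
For $i=1$ we have $Z=\{0\}$. For $i\ge2$, the vectors submitted in the first $i-1$ rounds are determined by the seed and the replies of the first $i-2$ rounds. So a procedure that knows $O_i,\dots,O_n$ can compute $Z$ after $i-2$ rounds. The induction hypothesis bounds the first term by $(i-1)\xi$.
\end{proof}

\section{Missing Proofs for the Upper Bound}

\subsection{Proof of Lemma~\ref{lem:halve}}

All iterates and query points lie in $V$, whose $W$-diameter is at most $6$. We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
F(x_k)\le\frac{TE+kE/4}{T+k}+\frac E8 .
\end{equation}
The right side is always at most $2E$, and for $k=7T$ it is $15E/32$. The case $k=0$ is clear. Let $k\ge1$ and assume that $F(x_p)\le2E$ for all $p<k$.

\emph{One block.} Fix $j$ and a multiple $p<k$ of $2^j$. Put $p'=p+2^j$ and $r=\min\{p',k\}$. At step $p$ the method queries $\nabla F_j$ at
\[
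y=(S_px_p+2^jv_p)/S_{p'} .
\]
For $p\le i<p'$, let $\ell_{j,i}\le F_j$ denote the tangent affine function of $F_j$ at $y$.

We have $S_rx_r=S_px_p+\sum_{i=p}^{r-1}v_{i+1}$. So both $x_r$ and $y$ are within $W$-distance $6\cdot2^j/T\le2^j\sqrt{E/\lambda}$ of $x_p$. Thus \eqref{eq:local} applies on the segment $[y,x_r]$, and
\begin{equation}\label{eq:block}
S_rF_j(x_r)\le S_pF_j(x_p)+\sum_{i=p}^{r-1}\ell_{j,i}(v_{i+1})+\frac{S_r\lambda}{2\cdot16^j}\|x_r-y\|_W^2 .
\end{equation}
Write $\nu_i=\|v_{i+1}-v_i\|_W$. If the block is complete, meaning $r=p'$, then
\[
\|x_r-y\|_W=\frac1{S_r}\Bigl\|\sum_{i=p}^{r-1}(v_{i+1}-v_p)\Bigr\|_W\le\frac{2^j}{S_r}\sum_{i=p}^{r-1}\nu_i .
\]
By Cauchy--Schwarz and $S_r\ge T$, the last term of \eqref{eq:block} is then at most $\frac{\lambda}{2^{j+1}T}\sum_{i=p}^{r-1}\nu_i^2$.

For each $j$, only the last block can be incomplete. In that block $r=k$ and $\|x_k-y\|_W\le12\cdot2^j/T$. The last term of \eqref{eq:block} is then at most $72\cdot4^{-j}S_k\lambda/T^2$.

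\emph{Summation.} Let $\ell_i=\sum_j\ell_{j,i}\le F$. Summing \eqref{eq:block} over the blocks and over $j$ gives
\[
S_kF(x_k)\le TE+\sum_{i<k}\Bigl[\ell_i(v_{i+1})+\frac\lambda T\nu_i^2\Bigr]+\frac{96S_k\lambda}{T^2}.
\]
The point $v_{i+1}$ minimizes $\ell_i+\frac\lambda T\|\cdot-v_i\|_W^2$ over $V$, and $x^\star\in V$ by Lemma~\ref{lem:ellipsoid}. So the $i$-th bracket is at most
\[
F(x^\star)+\frac\lambda T\bigl(\|x^\star-v_i\|_W^2-\|x^\star-v_{i+1}\|_W^2\bigr).
\]
The brackets therefore sum to at most $kE/4+36\lambda/T$. Dividing by $S_k$ and using $132\lambda/T^2\le E/8$ proves \eqref{eq:ind}.

The number of gradients is $\sum_{j\le J}\lceil7T/2^j\rceil\le14T+J+1$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

Both parts use the following fact. If $g\ge0$ and $\nabla^2g\preceq\mu W$ on $[x-h,x+h]$, then
\begin{equation}\label{eq:sym}
g(x\pm h)\le g(x+h)+g(x-h)\le2g(x)+\mu\|h\|_W^2 .
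\end{equation}

\textbf{Part (i).} Take the surrogate \eqref{eq:surrogate} with $\tau=\varepsilon/(8\Delta)\le1/8$. All $F_j$ are nonnegative, and $F(0)\le2\Delta$. By convexity, $f(s_jx^\star)\le\tau\Delta$, so $F(x^\star)\le2\tau\Delta=\varepsilon/4$. We claim that \eqref{eq:local} holds for every $E>\varepsilon$ with
\[
\lambda=96\,\tau^{-4/3}E^{1/3}.
\]
Fix $x\in V$ with $F(x)\le2E$, and let
\[
B_j=\bigl\{x+h:\ \|h\|_W\le2^j\sqrt{E/\lambda},\ \|h\|\le1\bigr\}.
\]
These sets are convex, symmetric about $x$ and increasing in $j$. The set $B_j$ contains every $y$ that occurs in \eqref{eq:local}. We show by downward induction that $\nabla^2F_j\preceq16^{-j}\lambda W$ on $B_j$.

Points of $B_J$ have norm at most $2$. Also $16^{-J}\le\delta\le1$ and $\lambda\ge2\delta$. So on $B_J$,
\[
\nabla^2F_J\preceq256^{-J}(A+2I)\preceq2\delta\,16^{-J}W\preceq16^{-J}\lambda W .
\]
Assume the bound for $j+1$. Then \eqref{eq:sym} gives $F_{j+1}\le5E$ on $B_{j+1}$. Thus $f(s_{j+1}y)\le5\cdot256^{j+1}E$ for $y\in B_j$. Write $s_j=(1-\tau_j)s_{j+1}$. Then $2^{-j-1}\tau\le\tau_j\le\tau$ and $\tau_j\Delta\le E$. Lemma~\ref{lem:transfer}, applied to $s_{j+1}y$ and $\tau_j$, yields
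\[
\nabla^2F_j(y)\preceq256^{-j}\cdot3\,\bigl(2^{j+1}/\tau\bigr)^{4/3}\bigl(6\cdot256^{j+1}E\bigr)^{1/3}W\preceq16^{-j}\lambda W .
\]
This proves the claim.

Start at $0$ and apply Lemma~\ref{lem:halve} for $E=2\Delta,\Delta,\Delta/2,\dots$, as long as $E>\varepsilon$. The final point $x$ has $F(x)\le\varepsilon$. Hence $s_0x\in Q$ satisfies $f(s_0x)\le\varepsilon$.

Each run costs $\cO(\tau^{-2/3}E^{-1/3}+J+1)$ gradients of $f$. The first terms form a geometric series with sum $\cO(\tau^{-2/3}\varepsilon^{-1/3})=\cO(\Delta^{2/3}/\varepsilon)$. There are $\cO(\Delta/\varepsilon)$ runs and $J+1=\cO(\Delta^{-1/3})$, so the remaining terms obey the same bound.

\textbf{Part (ii).} Take $J=0$ and $F=f$. For $E\le\Delta$, let $\tau=\max\{E^{1/7},\Delta^{1/6}\}\le1$ and $\lambda=8\tau$. Suppose that $\|y\|\le2$ and $f(y)\le6E$. Then $f(y)+\tau\Delta\le7\tau^7$. By the Lipschitz property of the Hessian and Lemma~\ref{lem:transfer},
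\begin{equation}\label{eq:self}
\nabla^2f(y)\preceq\nabla^2f((1-\tau)y)+2\tau I\preceq(3\cdot7^{1/3}+2)\tau W\preceq\lambda W .
\end{equation}
To verify \eqref{eq:local}, let $x\in V$ with $f(x)\le2E$, and let $\|h\|_W\le\sqrt{E/\lambda}$ and $\|h\|\le1$. Let $s\in[0,1]$ be maximal such that $f\le6E$ on $[x-sh,x+sh]$. By \eqref{eq:self} and \eqref{eq:sym}, $f(x\pm sh)\le5E$. Continuity forces $s=1$. So \eqref{eq:self} holds at $x+h$, as required.

Start at $0$ and apply Lemma~\ref{lem:halve} for $E=\Delta,\Delta/2,\dots$, as long as $E>\varepsilon$. Since $\lambda\ge E$, each run costs $\cO(\sqrt{\lambda/E})=\cO(E^{-3/7}+\Delta^{1/12}E^{-1/2})$ gradients. Summing the two geometric series finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

Put $\varepsilon=C_0\psi_n(\Delta)$. If $\varepsilon\ge\Delta$, return $\bar x$. Otherwise there are four cases.

\emph{Case $n<2$.} Here $\psi_n(\Delta)\ge\min\{\Delta,1\}/4$, so $\varepsilon<\Delta$ forces $\varepsilon\ge1$. On $Q$, the second-order Taylor polynomial at $\bar x$ is within $1/6$ of $f$. Its minimizer over $Q$ has error at most $1/3$.

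\emph{Case $n\ge2$ and $\Delta>1$.} Here $\varepsilon=C_0/n^2$. Use Lemma~\ref{lem:frozen} with $A=\nabla^2f(\bar x)$ and $\lambda=1$.

\emph{Case $n\ge2$ and $n^{-2}<\Delta\le1$.} Here $\varepsilon=C_0\Delta^{1/6}/n^2\ge C_0n^{-7/3}$. Lemma~\ref{lem:cost}(ii) needs at most $C(C_0^{-1/2}+C_0^{-3/7})n$ gradients.

\emph{Case $n\ge2$ and $\Delta\le n^{-2}$.} Here $\varepsilon=C_0\Delta^{2/3}/n$. Lemma~\ref{lem:cost}(i) needs at most $Cn/C_0$ gradients.

For a large absolute constant $C_0$, both counts are at most $n$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\Delta_0\le N^{-3}$, then $\Delta_m=\Delta_0$, so replacing $m$ by $0$ loses nothing. Otherwise $\Delta_b=\psi_N(\Delta_{b-1})$ for all $b\ge1$. The gradient budget is respected because $\sum_b\theta_b<1$.

We show by induction that $f(\bar x_b)\le K_b\Delta_b$. For $b=0$, Lemma~\ref{lem:frozen} gives $f(\bar x_0)\le32\theta_0^{-2}\Delta_0\le K_0\Delta_0$. This bound is trivial if $L=\infty$. If $\theta_0N<2$, it follows from $f\le\Delta_0N^2/2$ on $Q$.

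For $K\ge1$ and $\theta\le1$, we have $\psi_{\theta N}(K\Delta)\le K^{2/3}\theta^{-2}\psi_N(\Delta)$. Since $K_{b-1}=64K_b$, Theorem~\ref{thm:one} gives
\[
f(\bar x_b)\le C_0K_{b-1}^{2/3}\theta_b^{-2}\Delta_b=16C_0\theta_b^{-2}K_b^{2/3}\Delta_b=K_b\Delta_b .
\]
Finally, $K_m=64(16C_0)^3$ is an absolute constant. \qed

\section{Missing Proofs for the Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:funnel}}

On $[0,\infty)$, the function $\omega$ is convex and $C^2$, with $0\le\omega'\le1$ and $\omega(y)\ge y$. Hence $q$ is convex, nonnegative and $2G$-Lipschitz. Since $\chi$ is convex and nonnegative with $0\le\chi'\le1$, the first assertion follows.

(i) For $t\le1$ we have $q(t,0)=0$, and hence $q(t,z)\le G\|z\|$. So the argument of $\chi$ is less than $\frac14$ on the given set.

(ii) We have $\chi(y)\ge y-\frac12$, with equality for $y\ge\frac34$, and $q\ge0$.

(iii) For $\|w\|\le\rho$,
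\[
\omega(\|w\|)=\frac\rho3+\frac{\|w\|^2}\rho-\frac{\|w\|^3}{3\rho^2},
\]
and otherwise $\omega(\|w\|)=\|w\|$. This function is $C^2$. The eigenvalues of its Hessian are $\omega''(\|w\|)$ and $\omega'(\|w\|)/\|w\|$, and both are at most $2/\rho$. The Hessian of $\|w\|^3$ is $C$-Lipschitz, and the third derivative of $\|w\|$ has norm at most $C/\|w\|^2$. This gives the Lipschitz bound.

(iv) Let $g=\sigma t+q$. Then
\[
\nabla^2\phi=\chi'(g/\sigma)\,\nabla^2q+\sigma^{-1}\chi''(g/\sigma)\,\nabla g\nabla g^\top .
\]
The factors $\chi''$ and $\chi'''$ vanish outside the region $\{g\le3\sigma/4\}$. In this region $t\le\frac34$, so
\[
\|w\|\ge1+\rho-t\ge\rho+\tfrac14,\qquad q\le\sigma(\tfrac34-t)\le\sigma\|w\| .
\]
There $q=G(\|w\|-w_1)$, where $w_1$ is the first coordinate of $w$. Consequently
\[
\|\nabla^2q\|\le4G,\qquad\|\nabla q\|^2=2G^2\Bigl(1-\frac{w_1}{\|w\|}\Bigr)=\frac{2Gq}{\|w\|}\le2G\sigma .
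\]
So $\|\nabla g\|\le s:=\sigma+\sqrt{2G\sigma}$ in this region. Everywhere, then, $\|\nabla^2\phi\|\le2G/\rho+Cs^2/\sigma$. By the product rule, the local Lipschitz constant of $\nabla^2\phi$ is everywhere at most
\[
C\bigl(G/\rho^2+Gs/\sigma+s^3/\sigma^2\bigr).
\]
Since $\rho\le1$, these are the claimed bounds. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}

\emph{Parameters.} Let $1\le b\le m$. We have $\delta_b\le1$, so
\[
\psi_n(\delta_b^3)=\frac{\delta_b}{n^2\max\{\sqrt{\delta_b},\,1/(n\delta_b)\}}\le\frac{\delta_b}{n^2\rho_b},\qquad \max\{\sqrt{\delta_b},1/n\}\le\rho_b\le1 .
\]
Also, either $\rho_b=1$, or $\rho_b\delta_b^3\ge\delta_b^2/n\ge\psi_n(\delta_b^3)$. Thus \eqref{eq:eps} implies
\begin{equation}\label{eq:par}
\varepsilon_b\le\tfrac15\rho_b\varepsilon_{b-1},\qquad\varepsilon_bn^2\le R_{b-1}^3\,\delta_b/\rho_b\le R_{b-1}^3\,\rho_b .
\end{equation}
The two terms subtracted in $\sigma_b$ sum to at most $5\varepsilon_b/(2\rho_b)$. Hence $\varepsilon_{b-1}/2\le\sigma_b\le\varepsilon_{b-1}$. For all $b\ge0$, we also have $\rho_b\le r_b\le\sqrt2\rho_b$.

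\emph{Smoothness.} Each term of \eqref{eq:hard} is a convex function of an affine map. For $b\ge1$, the map $(x_{b-1},x_b)\mapsto(t_b,z_b)$ is linear with norm at most $C/R_{b-1}$. By \eqref{eq:par} and $G_b\le\sqrt2\varepsilon_bn^2\rho_b$,
\[
G_b/\rho_b^2\le CR_{b-1}^3,\qquad G_b\le CR_{b-1}^3\delta_b,\qquad G_b/\rho_b+\sigma_b\le C\varepsilon_0n^2 .
\]
The second bound gives $G_b^{3/2}\sigma_b^{-1/2}\le CR_{b-1}^3$. Also $\sigma_b\le\varepsilon_0\le R_{b-1}^3$. By Lemma~\ref{lem:funnel}(iv), the Hessian of the $b$-th term, as a function of $x$, is $C$-Lipschitz. Its norm is at most $C\varepsilon_0n^2/R_0^2\le C\Delta_0N^2$.

For $b=0$, the same bounds follow from Lemma~\ref{lem:funnel}(iii) and the choice of $\rho_0$. The terms with even $b$ depend on disjoint groups of variables, and so do the terms with odd $b$. Summing therefore at most doubles the bounds.

\emph{The minimizer.} Let
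\[
u^\star_{b,i}=\frac{1+\alpha_b-i/n}{\sqrt n}\,e_{b,i}\quad(i<n),\qquad u^\star_{b,n}=e_{b,n},\qquad x_b^\star=R_bU_b^\top u_b^\star .
\]
Then $\|x^\star\|^2\le5\sum_bR_b^2<9$. At $x^\star$, all $t_b$ equal $1$, and the links are $z^\star_{b,i}=n^{-3/2}e_{b,i}$. So $w_b^\star=(\rho_b,z_b^\star)$ has norm $r_b>\rho_b$. At this point,
\[
\nabla_{z_{b,i}}q_b=\varepsilon_b\sqrt n\,e_{b,i},\qquad\partial_tq_b=G_b\Bigl(1-\frac{\rho_b}{r_b}\Bigr)=\frac{\varepsilon_b}{r_b+\rho_b}.
\]
By Lemma~\ref{lem:funnel}(ii), $\phi_b$ has the same derivatives, with $\sigma_b$ added to $\partial_t$. For every $x$,
\begin{equation}\label{eq:tele}
\inp{e_{b,i}}{z_{b,i}}=\inp{e_{b,i-1}}{p_{b,i-1}}-\inp{e_{b,i}}{p_{b,i}} .
\end{equation}
Therefore $\sum_i\inp{\varepsilon_b\sqrt n\,e_{b,i}}{z_{b,i}}=\varepsilon_b\bigl((1+\alpha_b)t_b-\alpha_bt_{b+1}\bigr)$. It follows that the linearization of $\Phi$ at $x^\star$ depends only on $t_1,\dots,t_m$. The coefficient of $t_b$ in it is
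\[
\sigma_b+\frac{\varepsilon_b}{r_b+\rho_b}+(1+\alpha_b)\varepsilon_b-\varepsilon_{b-1},
\]
which is zero by \eqref{eq:sigma}. So $x^\star$ is a minimizer.

\emph{The gap.} Since $\nabla\Phi(x^\star)=0$, the gap at $x$ is the sum of the Bregman divergences of the terms of \eqref{eq:hard}. Keep only the last one. By Lemma~\ref{lem:funnel}(ii), it is at least the divergence of $q_m$. Dropping the index $m$ from $G,\rho,r,w$, we get
\[
\Phi(x)-\Phi(x^\star)\ge G\bigl[\omega(\|w\|)-\inp{w^\star}{w}/r\bigr].
\]
Split $w^\star=w'+w''$, where $w''$ consists of the links with $i>n/2$. By \eqref{eq:tele} and $p_{m,n}=0$,
\[
\inp{w''}{w}=n^{-3/2}\beta,\qquad\text{where }\beta=\inp{e_{m,n/2}}{u_{m,n/2}} .
\]
Since $\|w''\|^2=1/(2n^2)$, we have $\|w'\|\le(1-\gamma)r$ with $\gamma=1/(4n^2r^2)\le\frac14$. Treating $y\ge\rho/2$ and $0\le y\le\rho/2$ separately gives
\[
\omega(y)-(1-\gamma)y\ge\min\{\gamma\rho/2,\ \rho/24\}\ge\gamma\rho/6 .
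\]
Thus the gap is at least
\[
\frac{G\gamma\rho}6-\frac{G|\beta|}{rn^{3/2}}=\varepsilon_m\Bigl(\frac\rho{24r}-\sqrt n\,|\beta|\Bigr)\ge\varepsilon_m\Bigl(\frac1{34}-\sqrt n\,|\beta|\Bigr).
\]
This is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:eps}}

Suppose that $\varepsilon_{b-1}\ge\gamma\Delta_{b-1}$ with $0<\gamma\le1$. Since $n\le4N$, we have $\psi_n(\varepsilon_{b-1})\ge\gamma^{2/3}\Delta_b/16$. So
\begin{equation}\label{eq:ratio}
\frac{\varepsilon_b}{\Delta_b}\ge\min\Bigl\{\frac\gamma5\,\frac{\Delta_{b-1}}{\Delta_b},\ \frac{8^{b-1-m}\gamma^{2/3}}{80}\Bigr\}\ge\frac{8^{b-1-m}\gamma}{80}.
\end{equation}
As $\varepsilon_0/\Delta_0=8^{-m}$, this proves the first claim. It also proves the second claim for $m\le8$.

Now let $m>8$ and $N^3\Delta_m\ge2$. By \eqref{eq:rec}, $N^3\Delta_{b-1}\ge(N^3\Delta_b)^{3/2}$. Therefore, for $1\le b\le m-8$,
\[
\Delta_{b-1}/\Delta_b\ge(N^3\Delta_b)^{1/2}\ge2^{(3/2)^{m-b}/2}\ge2560 .
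\]
Let $\gamma_b=(80\cdot512)^{-3}\,512^{b-m}$. For these $b$ and $\gamma=\gamma_{b-1}$, both entries of the minimum in \eqref{eq:ratio} are at least $\gamma_b$. Since $\varepsilon_0\ge\gamma_0\Delta_0$, induction gives $\varepsilon_{m-8}\ge\gamma_{m-8}\Delta_{m-8}$. Here $\gamma_{m-8}$ is an absolute constant. By \eqref{eq:ratio}, each of the last eight steps loses only an absolute factor. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $x^0=0$. Draw all $O_{b,i}$ and $U_b$ independently and uniformly.

\emph{Cutting off distant queries.} There is a number $\Gamma\ge1$ that bounds $\Phi(0)$, $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$. It can be chosen independently of the matrices and of $d_1,d_2$. Following \cite{d26}, for $\Lambda\ge3$ we put
\[
f(x)=\zeta(x/\Lambda)\,\Phi(x)+C_1\Gamma\Lambda\,P(x/\Lambda),\qquad \zeta(x)=1-\chi'(\|x\|^2-4),\qquad P(x)=\chi(\|x\|^2-1).
\]
Here $0\le\zeta\le1$, with $\zeta=1$ for $\|x\|\le2$ and $\zeta=0$ for $\|x\|\ge3$. The function $P$ is convex and nonnegative, and it vanishes on the unit ball. For $\|x\|\ge2$ it satisfies $P\ge1$ and $\nabla^2P=2I$. The first three derivatives of $\zeta$, and the second and third derivatives of $P$, are bounded by absolute constants.

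On $\|x\|\le3\Lambda$ we have $0\le\Phi\le4\Gamma\Lambda$. By the product rule, the Hessian of the first term of $f$ equals $\zeta(x/\Lambda)\nabla^2\Phi(x)$ up to an error of norm $\cO(\Gamma/\Lambda)$. This error is supported on $2\Lambda\le\|x\|\le3\Lambda$. So $f$ is convex if the absolute constant $C_1$ is large enough. The product rule also shows that the two Hessian bounds of Lemma~\ref{lem:hard} grow by at most $\cO(\Gamma/\Lambda)$.

Fix $\Lambda$ so large that both bounds hold for $f$ with a new absolute constant, and that $C_1\Gamma\Lambda\ge\Gamma+\varepsilon_m$. Since $f=\Phi$ near $x^\star$, this point minimizes $f$. On $\|x\|\le2\Lambda$ we have $f\ge\Phi$. Outside this ball, $f-f_\star\ge\varepsilon_m$.

\emph{A simulated run.} Fix an $(N,m)$-method. We may assume that it makes exactly $m$ Hessian calls. \emph{Stage $b$} consists of the cheap calls made after exactly $b$ Hessian calls, followed by the next Hessian call if $b<m$, or by the output if $b=m$.

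Let $f_b$ be defined like $f$, with $\phi_{b+1},\dots,\phi_m$ removed from $\Phi$. Run the method with the calls of stage $b$ answered from $f_b$. Consider the $s$-th point $x$ of stage $b$ in this run, where $s\le N+1$. Replace it by $0$ in the next two estimates if it does not exist or has norm above $3\Lambda$.

First, $x$ is independent of $U_{b'}$ for $b'>b$. Hence
\[
\E\|u_{b'}\|^2\le\frac{9\Lambda^2}{R_0^2}\cdot\frac{nd_1}{d_2}\qquad(b'>b).
\]

Second, condition on everything except $O_{b,1},\dots,O_{b,n}$. The earlier stages do not involve these matrices. The function $f_b$ involves them only through the quadratic function
\[
\|z_b\|^2=\sum_{i=1}^n\bigl(\|p_{b,i-1}\|^2+\|p_{b,i}\|^2-2\inp{O_{b,i}p_{b,i-1}}{p_{b,i}}\bigr),
\]
in which the nodes are known affine functions of the query point. Its value and gradient need only the products $O_{b,i}p_{b,i-1}$ and $O_{b,i}^\top p_{b,i}$. Its Hessian applied to $h$ needs the same products for the linear parts of the nodes at $h$. By the chain rule, a cheap call to $f_b$ can be answered in one round in the sense of Lemma~\ref{lem:rounds}. So $x$ is chosen after at most $N<n/2$ rounds. Taking $Y$ to be the span of $u_{b,i}$ gives
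\[
\E\inp{e_{b,i}}{u_{b,i}}^2\le\frac{9\Lambda^2}{R_0^2}\cdot\frac{4n^3}{d_1-4n}\qquad\text{for } i\in\{n/2,\,n\}.
\]

Fix $\eta>0$. Choose $d_1$ large, and then $d_2$ large. By Markov's inequality and a union bound, the following event has probability at least $\frac12$: every point of every stage $b$ with norm at most $3\Lambda$ satisfies
\begin{equation}\label{eq:good}
|t_{b+1}|\le\eta,\qquad|\inp{e_{b,n/2}}{u_{b,n/2}}|\le\eta,\qquad\|u_{b'}\|\le\eta\quad(b'>b).
\end{equation}

\emph{The true run.} For $b'>b$, \eqref{eq:good} implies $|t_{b'}|\le\eta$ and $\|z_{b'}\|\le C\eta$. Take $\eta\le1/(200\sqrt n)$ so small that Lemma~\ref{lem:funnel}(i) then applies to all these $\phi_{b'}$. This choice does not depend on $d_1,d_2$. On the event above, $f=f_b$ near each point of stage $b$ with norm at most $3\Lambda$. Near points of larger norm, $f=f_b$ because of the cutoff.

By induction over the calls, the true run on $f$ coincides with the simulated run on this event. If $\|\hat x\|\le2\Lambda$, Lemma~\ref{lem:hard} gives
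\[
f(\hat x)-f_\star\ge\varepsilon_m\bigl(\tfrac1{34}-\tfrac1{200}\bigr)\ge\varepsilon_m/50 .
\]
Otherwise the gap is at least $\varepsilon_m$. Averaging over the matrices, we find a fixed $f$ on which the expected error is at least $\varepsilon_m/100$.

\emph{Scaling.} For a small absolute constant $c$, consider $x\mapsto c\,HD^3f(3x/D)$. It has a minimizer of norm at most $D$ and a $2H$-Lipschitz Hessian. The norm of its Hessian is at most $HD\Delta_0N^2=L$. Oracle calls to it are equivalent to calls to $f$. Hence $\cE(N,m)\ge c\,HD^3\varepsilon_m/100$. \qed

\end{document}
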